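# Weak Accumulation Points of Local-Oracle Methods in Separable Reflexive Spaces: Insufficiency of Strong AKKT Regularity and an Error Bound Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, AKKT regularity turns feasible accumulation points of standard optimization methods into KKT points. In Banach spaces one has to work with weak accumulation points, whereas the verifiable versions of AKKT regularity refer to norm convergence. We show that no method based on local evaluations closes this gap.

In every infinite-dimensional separable reflexive space, we fix a linear objective and a bounded convex set, and add one inequality constraint. Consider any such method, deterministic or randomized, whose weak accumulation points are KKT points whenever the constraint depends on finitely many coordinates and satisfies the extended Mangasarian–Fromovitz condition. Then there is a $C^\infty$ constraint, completely continuous together with its derivative, for which the method almost surely has a feasible weak accumulation point that is strongly AKKT regular but not a KKT point.

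We also locate the threshold at which an error bound helps. Consider problems with a weakly lower semicontinuous objective, weakly closed constraints of class $C^s$, and a feasible starting point. An additional error bound of order $q$ at the accumulation point restores the KKT guarantee for a suitable (impractical) method if $q<s$ or $q=1$, and for no method with feasible accumulation points if $q>s$. In Hilbert spaces, the answer is also negative for $1<q=s\le2$.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $C\subset X$ and $K\subset Y$ be nonempty, closed, and convex, and let $f\colon X\to\mathbb R$ and $G\colon X\to Y$ be continuously Fréchet differentiable. This paper concerns iterative methods for the problem

$$\operatorname*{minimize}_{x\in C}\ f(x)\quad\text{subject to}\quad G(x)\in K,\tag{P}$$

whose feasible set is denoted by $\mathcal F$.

In finite dimensions, the convergence theory of such methods has two steps. One shows that feasible accumulation points satisfy the *asymptotic* Karush–Kuhn–Tucker (AKKT) conditions. One then imposes AKKT regularity, the weakest constraint qualification under which these conditions imply the KKT conditions, see [2, 3].

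Börgens, Kanzow, Mehlitz, and Wachsmuth [4] carried this approach over to Banach spaces, where it splits into a strong and a weak theory. Under mild assumptions, local minimizers are *strong* AKKT points. The corresponding qualifications, s- and sw-AKKT regularity, follow from Robinson's condition and also cover box constraints in $L^2$ and equations of constant rank type.

Iterates, however, can only be expected to have *weak* accumulation points. The convergence result [4, Cor. 7.6] therefore needs w-AKKT regularity, which already fails at interior points of the unit ball of $\ell^2$, see [4, Ex. 5.4]. Other results on weak accumulation points require Robinson-type conditions together with compactness [5], or almost global solutions of nonconvex subproblems [9].

This raises a basic question. Is the gap a defect of the augmented Lagrangian method, so that a better algorithm would deliver KKT points under s-AKKT regularity? Examples of badly behaved sequences do not answer it. An algorithm is free to regularize, average, restart, use higher derivatives, or sample a dense set.

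We prove that the answer is negative in every infinite-dimensional separable reflexive space (Theorem 5.2). The result covers all deterministic or randomized methods that obtain their information from local evaluations and work correctly on regular problems in finitely many variables. The counterexample has a linear objective, one smooth and completely continuous inequality constraint, and a known strictly feasible point. Its KKT points are exactly its global minimizers, and it has no infeasible stationary points. A single problem defeats any prescribed countable family of such methods.

We then ask which additional local condition makes a guarantee possible. Error bounds are natural candidates, and they have recently been used in the analysis of augmented Lagrangian methods [1, 8]. We show that the critical order of the error bound equals the order of smoothness of $G$ (Theorem 6.3). For $C^1$ data in Hilbert space, no error bound with a gauge of smaller order than the linear one suffices (Theorem 6.2).

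Local oracles and the device of hiding coordinates from a method go back to Nemirovsky and Yudin [10]. Chains of successively revealed coordinates are used for nonconvex problems in [6]. Single Hilbert space instances that are hard at arbitrarily late iterations appear in [7, 12]. Those results bound *rates* of convergence. Here there is no budget, and it is the stationarity of the accumulation points themselves that fails. To the best of our knowledge, no such result was available.

Section 2 collects the required notions from [4], and Section 3 specifies the class of methods. Section 4 constructs and analyzes a family of test problems. The impossibility theorem is proved in Section 5. Section 6 treats error bounds, Section 7 applies the results to augmented Lagrangian methods, and Section 8 contains final remarks.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $a_+:=\max(a,0)$. The distance to a set $S$ is $d_S$. For convex $S$, the normal cone is $\mathcal N_S(x)$, which is empty for $x\notin S$. A mapping is *completely continuous* if it sends weakly convergent sequences to strongly convergent ones. From now on, $X$ is reflexive.

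For $x\in X$ and $r\ge0$, put

$$\mathcal M(x,r):=\{G'(x)^*\lambda+\mu\mid \lambda\in Y^*,\ \mu\in\mathcal N_C(x),\ \langle\lambda,y-G(x)\rangle\le r\ \ \forall y\in K\}.$$

A point $\bar x\in\mathcal F$ is a KKT point if and only if $-f'(\bar x)\in\mathcal M(\bar x,0)$.

**Definition 2.1** ([4, Lem. 4.3, Def. 4.4]). Let $\bar x\in\mathcal F$. Consider sequences $v^k\in\mathcal M(x^k,r^k)$ with $r^k\searrow0$. The point $\bar x$ is

- (a) an *s-AKKT point* if some such sequence satisfies $x^k\to\bar x$ and $v^k\to-f'(\bar x)$;
- (b) *s-AKKT regular* if $x^k\to\bar x$ and $v^k\to v$ imply $v\in\mathcal M(\bar x,0)$;
- (c) *sw-AKKT regular* if $x^k\to\bar x$ and $v^k\rightharpoonup v$ imply $v\in\mathcal M(\bar x,0)$;
- (d) *w-AKKT regular* if $x^k\rightharpoonup\bar x$ and $v^k\rightharpoonup v$ imply $v\in\mathcal M(\bar x,0)$.

Clearly, (d) implies (c), and (c) implies (b). We call the constraints *weakly closed* if

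$$\{x^k\}\subset C,\quad x^k\rightharpoonup x,\quad d_K(G(x^k))\to0\quad\Longrightarrow\quad G(x)\in K.\tag{2.1}$$

An *error bound of order* $q\ge1$ holds at $\bar x\in\mathcal F$ if there is $\kappa>0$ with

$$d_{\mathcal F}(x)^q\le\kappa\,d_K(G(x))\qquad\text{for all }x\in C\text{ near }\bar x.\tag{2.2}$$

This condition becomes weaker as $q$ increases. We use the following known facts.

**Proposition 2.2.** *Let $\bar x\in\mathcal F$.*

- *(a) If $\bar x$ is a local minimizer, $f$ is weakly sequentially lower semicontinuous, and (2.1) holds, then $\bar x$ is an s-AKKT point* [4, Prop. 3.3].
- *(b) An s-AKKT point which is s-AKKT regular is a KKT point* [4, Thm. 4.6].
- *(c) Let $Y=\mathbb R$ and $K=(-\infty,0]$. Suppose that Robinson's condition holds, that is, $G(\bar x)<0$ or $-G'(\bar x)\notin\mathcal N_C(\bar x)$. Then $\bar x$ is sw-AKKT regular* [4, Thm. 5.2]*, and (2.2) holds with $q=1$* [14].

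For real $s>1$, put $\ell:=\lceil s\rceil-1$. A mapping is *of class $C^s$* if it is $\ell$ times differentiable and its $\ell$-th derivative is locally Hölder continuous with exponent $s-\ell$. Thus $s=2$ means that the derivative is locally Lipschitz. The classes $C^1$ and $C^\infty$ have their usual meaning. For functions on $\mathbb R$, the symbol $\|\cdot\|_{(l)}$ denotes the largest supremum norm of the derivatives of orders $0,\dots,l$.

## 3. Local-Oracle Methods

A method knows the spaces, the sets $C$ and $K$, and a feasible point $x^0$. It learns about $f$ and $G$ by inspecting them near points of its choice.

**Definition 3.1.** A *deterministic local-oracle method* for a class of data $(f,G)$ assigns to each member a sequence of *queries* $\{\xi^k\}_{k\ge1}\subset X$ and a sequence of *iterates* $\{x^k\}_{k\ge1}\subset C$, subject to the following rule for every $k\ge0$.

> If another member of the class coincides with $(f,G)$ in a neighborhood of $\{\xi^1,\dots,\xi^k\}$, then it is assigned the same queries $\xi^1,\dots,\xi^{k+1}$ and the same iterates $x^1,\dots,x^k$.

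A *local-oracle method* is a family of deterministic ones, indexed by a probability space, such that all queries and iterates are measurable for each fixed $(f,G)$.

Evaluations are exact and include all existing derivatives. Memory and computations between queries are unrestricted. A method that needs finitely many queries per iteration is covered by repeating its current iterate, which does not change the accumulation points.

The negative results concern the special case

$$\operatorname*{minimize}_{x\in C}\ f(x)\quad\text{subject to}\quad g(x)\le0,\tag{$Q_g$}$$

where the bounded set $C$, the linear functional $f\in X^*$, and the point $x^0\in C$ are fixed. For $s\in[1,\infty]$, let $\mathcal G_s$ be the set of functions $g\colon X\to\mathbb R$ of class $C^s$ such that $g$ and $g'$ are completely continuous and $g(x^0)<0$.

**Definition 3.2.** A function $g\in\mathcal G_1$ is *elementary* if it depends only on finitely many continuous linear functionals and satisfies the extended Mangasarian–Fromovitz condition

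$$-g'(x)\notin\mathcal N_C(x)\qquad\text{for all }x\in C\text{ with }g(x)\ge0.\tag{3.1}$$

A local-oracle method for a subclass of $\mathcal G_1$ is *reliable* if, for each elementary $g$ in that subclass, almost surely every weak accumulation point of its iterates is a KKT point of $(Q_g)$.

Reliability is a modest requirement. It is verified for augmented Lagrangian methods in Section 7.

## 4. A Family of Test Problems

In this section and the next, $X$ is infinite dimensional, separable, and reflexive.

### 4.1. The Fixed Data

By [11], there is a biorthogonal system $(e_i,e_i^*)_{i\in\mathbb N}$ with $\|e_i\|=1$ and $\sup_i\|e_i^*\|<\infty$ such that the $e_i$ span a dense subspace and the $e_i^*$ separate points. By reflexivity, the $e_i^*$ span a dense subspace of $X^*$. Hence $e_i\rightharpoonup0$ and $e_i^*\rightharpoonup0$.

We rename the coordinate functionals $e_i^*$ as

$$t,\qquad u_1,u_2,\dots,\qquad y_1,y_2,\dots,$$

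and let $\mathcal Z$ be the set of all coordinates other than $t$. For a coordinate $z$, the corresponding vector is $e_z$. We write $v_z:=\langle v,e_z\rangle$ for $v\in X^*$, and $\partial_z$ for the derivative in direction $e_z$. The argument $x$ is omitted when it is clear. Set

$$C:=\Big\{x\in X\ \Big|\ 0\le t\le2,\ \ z\ge0\ \ \forall z\in\mathcal Z,\ \ \sum_{z\in\mathcal Z}z\le5\Big\},\qquad f:=-t,\qquad x^0:=e_{u_1}.\tag{4.1}$$

Every $x\in C$ is the sum of its absolutely convergent coordinate expansion. In particular, $C$ is bounded, closed, and convex.

For $x\in C$, we have $v\in\mathcal N_C(x)$ if and only if $v_t\in\mathcal N_{[0,2]}(t(x))$ and there is $\eta\ge0$ with

$$v_z\le\eta\ \ \forall z\in\mathcal Z,\qquad v_z=\eta\ \text{ if }z(x)>0,\qquad \eta=0\ \text{ if }\sum_{z\in\mathcal Z}z(x)<5.\tag{4.2}$$

Indeed, the supremum of $\sum_{z\in\mathcal Z}v_zz$ over $C$ is $5\eta$, where $\eta=(\sup_{z\in\mathcal Z} v_z)_+$.

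### 4.2. The Constraint Functions

The constraint is built in stages. At stage $j$, stationarity requires $u_j=1$, which prevents strong convergence. One passes to stage $j+1$ by slightly increasing a coordinate $y_{m_j}$, whose index will be hidden from the method. A small tilt ensures that no stationary point remains at an earlier stage.

Put $b_j:=2^{-j}$, and fix two functions in $C^\infty(\mathbb R)$:

- a nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,\frac14]$, $\chi=0$ on $[\frac12,\infty)$, and $|\chi'|\le5$;
- a convex function $\pi$ with $\pi=0$ on $(-\infty,0]$, $\pi'>0$ on $(0,\infty)$, and $\pi(\frac12)=\frac12$, whose derivatives of positive order are bounded.

Given $1\le s<q<\infty$, fix $\sigma\in(s,q)$ and use the weights $\delta_j:=b_j^\sigma$. For $s=\infty$, use $\delta_j:=b_j^{\,j}$.

A function $\theta$ is called a *$j$-profile* if

$$\theta(\tau)=\tfrac1{10}\tanh(\tau-c)+\vartheta(\tau),$$

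where $c\in(0,1)$, the function $\vartheta\in C^\infty(\mathbb R)$ is supported in $[0,1]$, and $\|\vartheta\|_{(j+1)}\le\frac1{50}$. Since $\tanh'>\frac25$ on $[-1,1]$, every profile satisfies $\theta'>0$ and $|\theta|\le0.12$, and has exactly one zero.

Starting from $J_0:=(0,1)$, $t_0:=0$, and $m_0:=0$, stage $j\ge1$ is specified by the following data.

- **(D1)** A $j$-profile $\theta_j$ whose zero $t_j$ lies in $J_{j-1}\cap(t_{j-1},1)$.
- **(D2)** An open interval $J_j$ with $t_j\in J_j\subset J_{j-1}$, and a nonnegative $\beta_j\in C^\infty(\mathbb R)$ with $\{\beta_j>0\}=J_j$ and $\|\beta_j\|_{(j+1)}\le2^{-j-1}/\pi(1)$.
- **(D3)** An integer $m_j>m_{j-1}$.

Put $\gamma_0:=1$, and define on $X$

$$
\begin{aligned}
T&:=t+\sum_{i\ge1}\beta_i(t)\,\pi(2b_i-y_{m_i}),&
S_j&:=\sum_{i=1}^j\pi\Big(\frac{b_i-y_{m_i}}{b_j}\Big),\\
h_j&:=(u_j-1)^2+(1-\chi(u_j))\,\theta_j(T),\qquad&
\gamma_j&:=\chi(S_j),
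\end{aligned}
$$

as well as

$$g_\infty:=\sum_{j\ge1}\varphi_j,\qquad\varphi_j:=\delta_j(\gamma_{j-1}-\gamma_j)h_j.\tag{4.3}$$

For $n\in\mathbb N$, the functions $T_n$ and $g_n$ are obtained from $T$ and $g_\infty$ by replacing $\beta_j$ and $\gamma_j$ with zero for all $j\ge n$. Thus $g_n$ is determined by the data of the stages $j<n$ and by $\theta_n$. It depends on finitely many coordinates.

Convexity gives $\pi(2\tau)\ge2\pi(\tau)$, so $S_{j+1}\ge2S_j$. Together with $\pi(\frac12)=\frac12$, this yields, at every point of $X$,

$$\gamma_j<1\ \Longrightarrow\ \gamma_l=0\quad\forall l>j,\tag{4.4}$$

$$\gamma_j>0\ \Longrightarrow\ b_i-y_{m_i}<b_j/2\quad\forall i\le j.\tag{4.5}$$

The coefficients $\gamma_{j-1}-\gamma_j$ are therefore nonnegative, and at most two of them are positive at any point. By (4.4), (4.5), and the nestedness of the intervals $J_j$,

$$g_\infty=g_n\quad\text{on the open set}\quad O_n:=\{x\in X\mid t\notin\operatorname{cl}J_n,\ y_{m_n}<b_n/2\}.\tag{4.6}$$

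Finally, (D2) gives $T\ge t$ and $\partial_tT\ge\frac12$ on $C$, as well as $T=0$ where $t=0$. The same holds for $T_n$.

**Lemma 4.1.** *We have $g_n\in\mathcal G_s$ for all $n\in\mathbb N\cup\{\infty\}$, and (4.3) may be differentiated termwise.*

*Proof.* Fix a ball in $X$. The constants $M,M_l$ below do not depend on $j$.

By (D2), the series defining $T$ converges uniformly on the ball, together with all its derivatives. For each $l$, we have $\sup_j\|\theta_j\|_{(l)}<\infty$. Hence $\|D^lh_j\|\le M_l$ on the ball. Since $\|D^lS_j\|\le M_l\,j\,b_j^{-l}$ for $l\ge1$, the chain and product rules give

$$\|D^l\varphi_j\|\le M_l\,\delta_j\,(j/b_j)^l\qquad(l\ge0).$$

For finite $s$, interpolation between consecutive integers bounds the $C^s$ norm of $\varphi_j$ on the ball by $Mj^sb_j^{\sigma-s}$, which is summable. For $s=\infty$, the displayed bounds are summable for every $l$. This proves the smoothness and justifies termwise differentiation.

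Continuous mappings depending on finitely many coordinates are completely continuous. This property is preserved by sums, products, composition with continuous functions, and uniform limits on balls. It therefore holds for $g_n$ and $g_n'$.

Lastly, $\gamma_1(x^0)=0$, and so $g_n(x^0)=\delta_1\theta_1(0)<0$. ∎

### 4.3. Stationary Points

Define

$$Z:=\{x\in C\mid y_{m_i}\ge b_i\ \ \forall i\},\qquad Z':=\{x\in C\mid y_{m_i}\ge2b_i\ \ \forall i\}.$$

By (4.5), a point $x\in C$ belongs to $Z$ if and only if $\gamma_j(x)=1$ for all $j$. The derivative of $\gamma_j$ vanishes wherever $\gamma_j\in\{0,1\}$. Consequently,

$$g_\infty=0\quad\text{and}\quad g_\infty'=0\qquad\text{on }Z.\tag{4.7}$$

**Proposition 4.2.**

- *(a) For $n\in\mathbb N$, the function $g_n$ is elementary, and every KKT point of $(Q_{g_n})$ satisfies*
$$t=t_n,\qquad u_n=1,\qquad y_{m_i}\ge2b_i\quad\forall i<n.\tag{4.8}$$
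- *(b) The KKT points of $(Q_{g_\infty})$ are exactly its global minimizers, and they form the nonempty set $\{x\in Z\mid t=2\}$. No $x\in C$ satisfies both $g_\infty(x)>0$ and $-g_\infty'(x)\in\mathcal N_C(x)$.*

*Proof.* We treat all $n\le\infty$ together and write $g:=g_n$. For finite $n$, the symbols $T,\beta_j,\gamma_j$ refer to the truncated functions.

Let $x\in C$, with $x\notin Z$ if $n=\infty$. Let $j\le n$ be the first index with $\gamma_j(x)<1$. By (4.4), we have at $x$

$$g=\delta_j(1-\gamma_j)h_j+\delta_{j+1}\gamma_jh_{j+1}.\tag{4.9}$$

Here and below, terms with index $j+1$ are omitted if $\gamma_j(x)=0$. If $T\ge1$, then each $h_l$ in (4.9) is positive. Hence

$$g(x)\le0\quad\Longrightarrow\quad t\le T<1.\tag{4.10}$$

Suppose that $-\lambda_0f'-\lambda g'(x)\in\mathcal N_C(x)$ in one of the following situations:

- (i) $\lambda_0=0$, $\lambda=1$, and $g(x)\ge0$;
- (ii) $\lambda_0=1$, $\lambda\ge0$, $g(x)\le0$, and $\lambda g(x)=0$.

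*Step 1: the number $\eta$ in (4.2) vanishes.* We have

$$\partial_{u_l}g=\delta_l(\gamma_{l-1}-\gamma_l)\big[2(u_l-1)-\chi'(u_l)\theta_l(T)\big].$$

The bracket has the sign of $u_l-1$, because $|\chi'\theta_l|\le0.6$ and $\chi'$ vanishes outside $[\frac14,\frac12]$. Moreover, $\partial_{y_m}g=0$ unless $m=m_i$ and $y_{m_i}<2b_i$ for some $i$.

If $\eta>0$, then $\partial_zg<0$ for each $z\in\mathcal Z$ with $z(x)>0$. This gives $\sum_{z\in\mathcal Z}z(x)\le2+\sum_i2b_i=4$, contrary to (4.2). Therefore

$$\lambda\,\partial_zg\ge0\quad\forall z\in\mathcal Z,\qquad\text{with equality if }z(x)>0.\tag{4.11}$$

*Step 2: situation (i) is impossible.* In situation (ii), (4.10) yields $1-\lambda\partial_tg\le0$. So $\lambda>0$ in both situations.

Now (4.11) forces $u_j=1$, and also $u_{j+1}=1$ if $\gamma_j>0$. The functions $h_l$ in (4.9) thus take the values $\theta_l(T)$, and

$$\partial_tg=A\,\partial_tT>0,\qquad A:=\delta_j(1-\gamma_j)\theta_j'(T)+\delta_{j+1}\gamma_j\theta_{j+1}'(T)>0.$$

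In situation (i), the inclusion $-\partial_tg\in\mathcal N_{[0,2]}(t)$ gives $t=0$. Then $T=0$ and $g(x)<0$, a contradiction.

*Step 3: situation (ii) implies $n<\infty$ and (4.8).* Since $\lambda>0$, we have $g(x)=0$. Hence $T=t_j$ if $\gamma_j=0$, and $t_j<T<t_{j+1}$ if $\gamma_j>0$.

All $\gamma_l$ with $l\ne j$ have zero derivative at $x$. Therefore, for $i<n$,

$$\partial_{y_{m_i}}g=(\delta_{j+1}h_{j+1}-\delta_jh_j)\,\partial_{y_{m_i}}\gamma_j-A\,\beta_i(t)\,\pi'(2b_i-y_{m_i}).$$

The first term vanishes if $\gamma_j=0$. Otherwise it is nonpositive, since $h_{j+1}<0<h_j$ and $\gamma_j$ is nondecreasing in $y_{m_i}$. So (4.11) shows that, for every $i<n$,

$$\beta_i(t)=0\quad\text{or}\quad y_{m_i}\ge2b_i.$$

In particular, $T=t$.

Let $i\le j$ and $i<n$. The interval $J_i$ contains $t_j$, and it contains $t_{j+1}$ if $j<n$. Thus $t\in J_i$, and so $y_{m_i}\ge2b_i$. If $j<n$, this gives $S_j=0$ and $\gamma_j=1$, a contradiction. Hence $j=n<\infty$, and (4.8) follows. This proves (a).

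For $n=\infty$, we have shown that there are no KKT points and no infeasible stationary points outside $Z$. By (4.7), all points of $Z$ are feasible, and such a point is a KKT point if and only if $t=2$. Points of this kind exist because $\sum_ib_i=1$. By (4.10), they are exactly the global minimizers. ∎

### 4.4. Regularity of the Limit Problem

**Proposition 4.3.** *Every $\bar x\in Z'$ is an sw-AKKT regular point of $(Q_{g_\infty})$. If $s<\infty$, an error bound of order $q$ holds at $\bar x$.*

*Proof.* Write $g:=g_\infty$. Let $N\ge1$ be so large that $u_j(\bar x)<\frac18$ for all $j>N$. The coordinate functionals are uniformly bounded. Hence there is an open neighborhood $U_N$ of $\bar x$ on which $u_j<\frac14$ for $j>N$ and $y_{m_i}>b_i$ for $i\le N$. On $U_N$,

$$g=\sum_{j>N}\delta_j(\gamma_{j-1}-\gamma_j)(u_j-1)^2,\tag{4.12}$$

and this expression involves only the coordinates $u_i$ and $y_{m_i}$ with $i>N$. Since $N$ can be arbitrarily large, each partial derivative $\partial_zg$, including $\partial_tg$, vanishes on some neighborhood of $\bar x$.

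Let $x^k\to\bar x$ and $\lambda^kg'(x^k)+\mu^k\rightharpoonup v$, where $\lambda^k\in\mathbb R$ and $\mu^k\in\mathcal N_C(x^k)$. By the preceding observation, $\mu_z^k\to v_z$ for every coordinate $z$. In particular, $v_t\in\mathcal N_{[0,2]}(t(\bar x))$.

Let $\eta^k$ be associated with $\mu^k$ by (4.2). Since $y_{m_1}(\bar x)>0$, we have $\eta^k=\mu^k_{y_{m_1}}$ for large $k$. Thus $\eta^k$ converges to some $\eta\ge0$. In the limit, $v_z\le\eta$ for all $z\in\mathcal Z$, with equality if $z(\bar x)>0$.

Infinitely many coordinates of $\bar x$ are positive, and $e_i\rightharpoonup0$. Hence $\eta=0$. It follows that $v\in\mathcal N_C(\bar x)=\mathcal M(\bar x,0)$, which is sw-AKKT regularity.

Now let $x\in C\cap U_N$ be infeasible, and let $j>N$ be the first index with $\gamma_j(x)<1$. By (4.9) and (4.12),

$$g(x)\ge\tfrac9{16}\,\delta_{j+1}.\tag{4.13}$$

Define

$$p:=\sum_ib_i\,e_{y_{m_i}},\qquad x':=x+\sum_i(b_i-y_{m_i}(x))_+\,e_{y_{m_i}},\qquad x'':=(1-\epsilon)x'+\epsilon p,\tag{4.14}$$

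where $\epsilon:=(j+1)b_j\le1$.

Since $\gamma_{j-1}(x)=1$, (4.5) shows that the coefficients added to $x$ are at most $b_j$ for $i<j$. For $i\ge j$ they are at most $b_i$. Their sum is therefore at most $\epsilon$. We obtain

$$\sum_{z\in\mathcal Z}z(x'')\le(1-\epsilon)(5+\epsilon)+\epsilon\le5,$$

and so $x''\in Z\subset\mathcal F$.

The coordinates of $x'-p$ are nonnegative and bounded by those of $x$. Hence $\|x'-p\|\le7$ and

$$d_{\mathcal F}(x)\le\|x''-x\|\le8(j+1)b_j.$$

As $\delta_{j+1}=b_{j+1}^\sigma$ with $\sigma<q$, this estimate and (4.13) imply (2.2). ∎

**Remark 4.4.** The proof of regularity uses neither the sign of $\lambda^k$ nor approximate complementarity. It therefore does not depend on how complementarity is measured in Definition 2.1.

## 5. The Impossibility Theorem

To pass from $g_n$ to the next stage, we must remove the KKT points of $(Q_{g_n})$ without changing what the method has seen. The following lemma keeps the queries off the hyperplane containing these points, even though evaluations are exact.

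**Lemma 5.1.** *Fix a local-oracle method for $\mathcal G_s$, the data of the stages $j<n$, and $\epsilon>0$. Then $\theta_n$ can be chosen according to (D1) such that, with probability at least $1-\epsilon$, no query of the run on $g_n$ has $t$-coordinate $t_n$.*

*Proof.* Write $g[\theta]$ for $g_n$ with $\theta_n=\theta$. The profile enters this function only through $\theta(T_n)$, and $T_n$ is already fixed.

Put $I_0:=J_{n-1}\cap(t_{n-1},1)$ and $\theta^0:=\frac1{10}\tanh(\cdot-\tau_0)$ for some $\tau_0\in I_0$. We construct $n$-profiles $\theta^l$ with zeros $\tau_l$, and open intervals $I_l$ with $\tau_l\in I_l\subset I_{l-1}$.

Given $\theta^{l-1}$, let $\hat\xi^l$ be the $l$-th query of the run on $g[\theta^{l-1}]$. Choose a smooth function $\zeta$ with compact support in $I_{l-1}$ and $\zeta(\tau_{l-1})>0$. For $\tau_l$ close to $\tau_{l-1}$, the function

$$\theta^l:=\theta^{l-1}-\frac{\theta^{l-1}(\tau_l)}{\zeta(\tau_l)}\,\zeta$$

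vanishes at $\tau_l$ and satisfies $\|\theta^l-\theta^{l-1}\|_{(n+l)}\le2^{-l}/50$.

The distributions of $t(\hat\xi^l)$ and $T_n(\hat\xi^l)$ have at most countably many atoms. We choose $\tau_l\in I_{l-1}$ different from all of them. We then choose $I_l$ so small that the event

$$A_l:=\{t(\hat\xi^l)\notin\operatorname{cl}I_l\ \text{ and }\ T_n(\hat\xi^l)\notin\operatorname{cl}I_l\}$$

has probability at least $1-2^{-l}\epsilon$.

The limit $\theta_n:=\lim_l\theta^l$ is an $n$-profile. It coincides with $\theta^l$ outside $I_l$, so its zero $t_n$ belongs to every $I_l$.

We claim that, on $\bigcap_lA_l$, the run on $g[\theta_n]$ makes the queries $\hat\xi^1,\hat\xi^2,\dots$. Suppose that this holds for the first $l-1$ queries. At these points, the value of $T_n$ lies outside $\operatorname{cl}I_{l-1}$. Hence $g[\theta_n]$ and $g[\theta^{l-1}]$ coincide near them, and Definition 3.1 shows that the $l$-th query is $\hat\xi^l$. This proves the claim by induction.

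Since $t(\hat\xi^l)\ne t_n$ on $A_l$, the assertion follows. ∎

We can now prove the main result.

**Theorem 5.2.** *Let $X$ be an infinite-dimensional separable reflexive Banach space, and let $C$, $f$, and $x^0$ be given by (4.1). Let $1\le s<q<\infty$, or let $s=\infty$. For every reliable local-oracle method for $\mathcal G_s$, there is $g\in\mathcal G_s$ with the following properties.*

- *(a) Problem $(Q_g)$ has optimal value $-2$. Its KKT points are exactly its global minimizers, and $g$ has no infeasible stationary point over $C$.*
- *(b) Almost surely, the iterates have a feasible weak accumulation point $\bar x$ which is sw-AKKT regular, but is neither a KKT point nor an s-AKKT point. If $s<\infty$, an error bound of order $q$ holds at $\bar x$. Moreover, $\bar x+\tau e_t$ is feasible for all $\tau\in[0,1]$, with objective value $f(\bar x)-\tau$.*
- *(c) Almost surely, the set of iterates is not relatively compact in norm.*

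*Proof.* We choose the data of the stages inductively, together with integers $0=k_0<k_1<k_2<\cdots$. Suppose that the stages $j<n$ have been fixed.

First, choose $\theta_n$ by Lemma 5.1 with $\epsilon=2^{-n}$. This determines $g_n$. Let $\xi_n^k$ and $x_n^k$ be the queries and iterates of the run on $g_n$.

Second, consider the weakly continuous function

$$\Delta_n:=|t-t_n|+|u_n-1|+\sum_{i<n}(2b_i-y_{m_i})_+.$$

By Proposition 4.2(a) and reliability, almost surely $\Delta_n$ vanishes at every weak accumulation point of $\{x_n^k\}_k$. As $C$ is weakly sequentially compact, $\Delta_n(x_n^k)\to0$ almost surely. Choose $k_n>k_{n-1}$ with

$$\mathbb P\big(\Delta_n(x_n^{k_n})>1/n\big)\le2^{-n}.$$

Third, use the choice of $\theta_n$ and continuity of the probability measure to find an open interval $J_n$ with $t_n\in J_n\subset J_{n-1}$ and

$$\mathbb P\big(\exists k\le k_n\colon\ t(\xi_n^k)\in\operatorname{cl}J_n\big)\le2\cdot2^{-n}.$$

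Choose any $\beta_n$ satisfying (D2).

Fourth, $y_m(\xi)\to0$ as $m\to\infty$ for every $\xi\in X$. We can therefore choose $m_n>m_{n-1}$ with

$$\mathbb P\big(\exists k\le k_n\colon\ y_{m_n}(\xi_n^k)\ge b_n/2\big)\le2^{-n}.$$

This completes stage $n$.

Put $g:=g_\infty$. Lemma 4.1 and Proposition 4.2(b) give $g\in\mathcal G_s$ and assertion (a). Let $x^k$ be the iterates of the run on $g$. The event

$$E_n:=\{\Delta_n(x_n^{k_n})\le1/n\ \text{ and }\ \xi_n^1,\dots,\xi_n^{k_n}\in O_n\}$$

has probability at least $1-4\cdot2^{-n}$. On $E_n$, (4.6) and Definition 3.1 yield $x^{k_n}=x_n^{k_n}$. By the Borel–Cantelli lemma, almost surely

$$\Delta_n(x^{k_n})\le1/n\qquad\text{for all sufficiently large }n.\tag{5.1}$$

Fix an outcome satisfying (5.1), and let $\bar x$ be a weak accumulation point of $\{x^{k_n}\}_n$. Then $\bar x\in Z'$ and $t(\bar x)=\lim_nt_n\le1$. In particular, $\bar x+\tau e_t\in Z$ is feasible for $\tau\in[0,1]$.

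Proposition 4.3 provides sw-AKKT regularity and the error bound. By Proposition 4.2(b), $\bar x$ is not a KKT point. By Proposition 2.2(b), it is not an s-AKKT point either. This proves (b).

Finally, (5.1) gives $u_n(x^{k_n})\to1$, whereas $u_n\to0$ uniformly on norm compact sets. This proves (c). ∎

Since failure occurs with probability one, the same problem can serve for many methods.

**Corollary 5.3.** *For every countable family of reliable local-oracle methods for $\mathcal G_s$, one function $g\in\mathcal G_s$ satisfies the conclusions of Theorem 5.2 for all of them.*

*Proof.* Select the $i$-th method with a positive probability $p_i$, where $\sum_ip_i=1$. The resulting randomized method is reliable. Apply Theorem 5.2 to it. ∎

In particular, a single $C^\infty$ problem defeats all reliable local-oracle methods that have a finite description in a fixed countable language.

## 6. Relations to Error Bounds

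Theorem 5.2 allows an error bound of any order $q>s$. We now show that it cannot be extended to $q<s$, and we settle the borderline case in Hilbert spaces for $s\le2$.

### 6.1. Below the Threshold

The following method combines a dense search with a restoration step in the spirit of Robinson's Newton method for inclusions [13]. Its purpose is to locate the threshold, and it is not meant for computation.

**Theorem 6.1.** *Let $X$ be separable and reflexive, and let $1\le s<\infty$. Consider the problems (P) with a given feasible point $x^0$, a weakly sequentially lower semicontinuous objective $f$, and a mapping $G$ of class $C^s$ satisfying (2.1). There is a deterministic local-oracle method for this class with the following properties.*

- *(a) Every weak accumulation point of its iterates is feasible.*
- *(b) If such a point satisfies an error bound of order $q$ with $q<s$ or $q=1$, then it is a local minimizer and an s-AKKT point. If it is also s-AKKT regular, then it is a KKT point.*

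*Proof.* Put $\nu(x):=d_K(G(x))$. Let $P_x(d)$ be the Taylor polynomial of $d\mapsto G(x+d)$ of degree $\max(1,\lceil s\rceil-1)$. For $x\in C$, define

$$D(x):=\{d\in X\mid x+d\in C,\ d_K(P_x(d))\le\nu(x)/4\}.$$

If $\nu(x)=0$ or $D(x)=\varnothing$, set $R(x):=x$. Otherwise, $D(x)$ has positive distance from the origin. In that case, set $R(x):=x+d$, where $d\in D(x)$ has norm at most twice this distance and is selected by a rule depending only on $D(x)$.

Fix a dense sequence $\{a^i\}$ in $C$, and let $R^k$ denote the $k$-fold composition of $R$. The iterate $x^k$ is the first point with least objective value in the finite list consisting of $x^0$ and those $R^k(a^i)$, $i\le k$, for which $\nu(R^k(a^i))\le1/k$.

Each iteration needs finitely many queries. Assertion (a) follows from (2.1).

Let $\bar x$ be as in (b). There is an open ball $U$ around $\bar x$ such that

$$\|G(x+d)-P_x(d)\|\le\frac{d_{\mathcal F}(x)^q}{4\kappa}\le\frac{\nu(x)}4\qquad\text{for }x\in C\cap U,\ \ \|d\|\le4d_{\mathcal F}(x).\tag{6.1}$$

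For $q<s$, this follows from the remainder estimate $O(\|d\|^s)$. For $q=s=1$, it follows from continuity of $G'$ at $\bar x$.

Let $x\in C\cap U$ be infeasible, and choose $x'\in\mathcal F$ with $\|x'-x\|\le2d_{\mathcal F}(x)$. By (6.1), $x'-x\in D(x)$. Hence $\|R(x)-x\|\le4d_{\mathcal F}(x)$. A second use of (6.1) gives

$$\nu(R(x))\le\nu(x)/2,\qquad\|R(x)-x\|\le4(\kappa\nu(x))^{1/q}.\tag{6.2}$$

These inequalities are trivial for feasible $x$.

Now let $\tilde x\in\mathcal F\cap U$, and let $B\subset U$ be an open ball of radius $\epsilon$ around $\tilde x$. Choose $i$ such that

$$\|a^i-\tilde x\|+\frac{4(\kappa\nu(a^i))^{1/q}}{1-2^{-1/q}}<\epsilon.$$

By (6.2) and induction, $R^k(a^i)\in B$ and $\nu(R^k(a^i))\le2^{-k}\nu(a^i)$ for all $k$. These points belong to the list for all large $k$. Weak lower semicontinuity yields

$$f(\bar x)\le\limsup_kf(x^k)\le\sup_Bf.$$

Letting $\epsilon\searrow0$, we obtain $f(\bar x)\le f(\tilde x)$. Thus $\bar x$ is a local minimizer. Proposition 2.2(a) and (b) complete the proof. ∎

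### 6.2. The Borderline Case in Hilbert Spaces

Let $X$ be an infinite-dimensional separable Hilbert space, and take the coordinates with respect to an orthonormal basis. We keep $f$ and $x^0$ from (4.1), but now use

$$C:=\Big\{x\in X\ \Big|\ 0\le t\le2,\ \ z\ge0\ \ \forall z\in\mathcal Z,\ \ \sum_{z\in\mathcal Z}z^2\le4\Big\}.\tag{6.3}$$

Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing, and let it vanish exactly at zero. Denote by $\mathcal G^\omega$ the set of $g\in\mathcal G_1$ such that, on each ball, $g'$ has a multiple of $\omega$ as a modulus of continuity.

**Theorem 6.2.** *In this setting, for every reliable local-oracle method for $\mathcal G^\omega$, there is $g\in\mathcal G^\omega$ with the properties (a)–(c) of Theorem 5.2, where the error bound takes the form*

$$d_{\mathcal F}(x)\,\omega(d_{\mathcal F}(x))\le\kappa\,g(x)_+\qquad\text{for all }x\in C\text{ near }\bar x.\tag{6.4}$$

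*Proof.* We repeat the construction with

$$\pi(\tau):=2\tau_+^2,\qquad\delta_j:=b_j\,\omega(b_j).$$

Relations (4.4)–(4.6) are unchanged. Lemma 5.1 and the proof of Theorem 5.2 apply verbatim once the three results of Section 4 have been checked.

*Smoothness.* The function $S_j$ is convex, $S_j'$ is Lipschitz with constant $4/b_j^2$, and $\|S_j'\|^2=8S_j/b_j^2$. Since $\gamma_j$ vanishes where $S_j\ge\frac12$, it follows that $\|\gamma_j'\|\le M/b_j$ and that $\gamma_j'$ is Lipschitz with constant $M/b_j^2$.

On a fixed ball, the functions $h_j$ and their derivatives are bounded and Lipschitz, uniformly in $j$. After enlarging $M$, we obtain $\|\varphi_j'\|\le M\omega(b_j)$ on that ball, and

$$\|\varphi_j'(x)-\varphi_j'(\tilde x)\|\le2M\omega(b_j)\min\big(1,\|x-\tilde x\|/b_j\big)\le2M\omega(\|x-\tilde x\|).$$

The last step uses monotonicity and concavity of $\omega$.

The derivative of the nonnegative function $\gamma_{j-1}-\gamma_j$ vanishes at its zeros. Hence at most two of the $\varphi_j'$ are nonzero at any point. So (4.3) and the differentiated series converge uniformly on the ball, and $g_n'$ has modulus $8M\omega$ there. As in Lemma 4.1, we conclude that $g_n\in\mathcal G^\omega$ for all $n\le\infty$.

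*Stationary points.* For the set (6.3), condition (4.2) is replaced by

$$v_z\le\eta z(x)\ \ \forall z\in\mathcal Z,\qquad v_z=\eta z(x)\ \text{ if }z(x)>0,\qquad\eta=0\ \text{ if }\sum_{z\in\mathcal Z}z(x)^2<4.$$

In Step 1 of the proof of Proposition 4.2, the assumption $\eta>0$ now gives $\sum_{z\in\mathcal Z}z(x)^2\le2+\sum_i4b_i^2=\frac{10}3<4$. This is again a contradiction. The rest of that proof is unchanged.

*Regularity.* In the proof of Proposition 4.3, we now have $\eta^k=\mu^k_{y_{m_1}}/y_{m_1}(x^k)$ for large $k$. Thus $\eta^k\to\eta$ for some $\eta\ge0$, and the first two normal cone conditions pass to the limit. If $\eta>0$, then $\sum_{z\in\mathcal Z}z(x^k)^2=4$ for large $k$. Strong convergence gives the same identity at $\bar x$. Hence $v\in\mathcal N_C(\bar x)$.

*Error bound.* Use (4.14) with $\epsilon:=3b_j$, which is at most $1$ because $j\ge2$. From $S_{j-1}(x)<\frac12$, we get

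$$\sum_{i<j}(b_i-y_{m_i}(x))_+^2<b_j^2.$$

Therefore $\|x'-x\|\le b_j+\sum_{i\ge j}b_i=\epsilon$. The Euclidean norm of the coordinates of $x''$ in $\mathcal Z$ is at most $(1-\epsilon)(2+\epsilon)+\epsilon\le2$, so $x''\in Z$.

Since $\|x'-p\|\le\|x\|\le3$, we obtain $d_{\mathcal F}(x)\le4\epsilon=24b_{j+1}$. Concavity of $\omega$ and (4.13) give

$$d_{\mathcal F}(x)\,\omega(d_{\mathcal F}(x))\le24^2\delta_{j+1}\le1024\,g(x).\qquad∎$$

Every nonnegative gauge $\phi$ with $\phi(d)=o(d)$ satisfies $\phi(d)\le d\,\omega(d)$ near zero for some such $\omega$. For $C^1$ data in Hilbert space, no error bound $\phi(d_{\mathcal F})\le\kappa g_+$ with a gauge of this kind can therefore replace the linear one in Theorem 6.1.

### 6.3. The Threshold

Fix $X$. Call a pair $(s,q)\in[1,\infty)^2$ *attainable* if, for each choice of $Y$, $C$, $K$, and $x^0$, some local-oracle method has the following two properties almost surely, on every problem in the class of Theorem 6.1.

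- All weak accumulation points are feasible.
- Those which are s-AKKT regular and satisfy an error bound of order $q$ are KKT points.

**Theorem 6.3.** *Let $X$ be infinite dimensional, separable, and reflexive. The pair $(s,q)$ is attainable if $q<s$ or $q=1$, and it is not attainable if $q>s$. If $X$ is a Hilbert space and $s\le2$, then $(s,q)$ is attainable if and only if $q<s$ or $q=1$.*

*Proof.* The positive assertion is Theorem 6.1.

Conversely, the problems $(Q_g)$ with $g\in\mathcal G_s$ belong to the class under consideration. If $g$ is elementary, Proposition 2.2(c) shows that every feasible point is s-AKKT regular and satisfies error bounds of all orders. A method with the two listed properties is therefore reliable for $\mathcal G_s$.

For $q>s$, this contradicts Theorem 5.2. For $1<q=s\le2$ in a Hilbert space, it contradicts Theorem 6.2 with $\omega(d):=d^{s-1}$. ∎

## 7. Application to Safeguarded Augmented Lagrangian Methods

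Apply the safeguarded augmented Lagrangian method [4, Alg. 7.2] to $(Q_g)$. It generates points $x^k\in C$, penalty parameters $\rho^k$, and multipliers

$$\lambda^{k+1}=\big(w^k+\rho^kg(x^{k+1})\big)_+,$$

where $\{w^k\}$ is bounded. Its penalty update ensures that $\rho^k\to\infty$ or $g(x^k)_+\to0$. By [4, Lem. 7.4], $-\lambda^kg(x^k)\le r^k$ for a null sequence $\{r^k\}$.

We suppose that the subproblem residuals tend to zero in norm:

$$\varepsilon^k-f'-\lambda^kg'(x^k)\in\mathcal N_C(x^k),\qquad\varepsilon^k\to0.\tag{7.1}$$

**Corollary 7.1.** *In the setting of Theorem 5.2, consider any implementation of this algorithm which is a local-oracle method for $\mathcal G_s$ and satisfies (7.1). It is reliable. Hence there is $g\in\mathcal G_s$ for which it almost surely has a feasible, sw-AKKT regular weak accumulation point that is not a KKT point.*

*Proof.* Let $g$ be elementary, and let $\bar x$ be a weak accumulation point. Pass to a subsequence with $x^k\rightharpoonup\bar x$ and $(1+\lambda^k)^{-1}\to a\in[0,1]$.

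Divide the inclusion in (7.1) by $1+\lambda^k$. Since $g'$ is completely continuous, the resulting normal vectors converge in norm. Therefore

$$-af'-(1-a)g'(\bar x)\in\mathcal N_C(\bar x).$$

If $g(\bar x)>0$, then $\rho^k\to\infty$ and $\lambda^k\to\infty$. This gives $a=0$, contrary to (3.1). If $g(\bar x)=0$, then (3.1) gives $a>0$. If $g(\bar x)<0$, then $\lambda^k\to0$ and $a=1$.

In the last two cases, $\bar x$ is a KKT point with multiplier $(1-a)/a$. Thus the method is reliable, and Theorem 5.2 applies. ∎

Consequently, for these implementations, w-AKKT regularity in [4, Cor. 7.6] cannot be replaced by sw- or s-AKKT regularity, even when the data and their derivatives are completely continuous. This remains true for every choice of inner solver, tolerances, warm starts, and restarts that uses finitely many local evaluations per iteration.

## 8. Final Remarks

In infinite dimensions, strong AKKT regularity still provides multipliers at local minimizers. We have shown that it does not provide them at the weak accumulation points of any reliable local-oracle method. An error bound restores this possibility when its order lies below the smoothness of the constraint.

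Our statements have the usual form of a global convergence theorem: a constraint qualification is assumed at the accumulation point under consideration. We do not assert that the counterexample is regular at all of its feasible points, or that all accumulation points of the method are bad. Results based on almost global solutions of the subproblems, such as [9, Thm. 4.2], are not affected, because they do not require these solutions to come from finitely many local evaluations.

Two questions remain open here. The first is the borderline case $q=s>1$ when $s>2$ or when $X$ is not a Hilbert space. The second is whether Theorem 5.2 persists for a strongly convex objective, as arises from Tikhonov regularization in optimal control. Our construction uses the linearity of $f$ when it moves the KKT points from one stage to the next.
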